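# Truncating the Gate: When Gated Q-learning Has No Fixed Point

Claude

*Autonomous unpublished manuscript*

## Summary

Gated Q-learning has a λ-return version and an $n$-step version intended for replay-based agents. In both, the gate is computed from the table being learned. We ask whether any table is consistent with its own gate. For the λ-return, exactly one is. For the $n$-step return, there can be none or exponentially many, and deciding whether one exists is NP-complete.

## Contributions

1. We classify the gated compound returns that always have a fixed point under $\epsilon$-greedy or uniformly random behavior. With exploration and an intermediate gate, only λ-returns do.
   **Context:** Daley (2026) analyzes the λ-return with the gate held fixed and proposes the $n$-step return without analysis. The well-posed cases follow from known arguments (Harutyunyan et al., 2016; Munos et al., 2016; Kozuno et al., 2021). Our contribution is the converse.

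2. We locate the accuracy at which finding a fixed point changes from polynomial-time to NP-hard, up to factors independent of the return's weights. Randomizing ties leaves the problem PPAD-hard.
   **Context:** Such hardness is known for stochastic games (Daskalakis et al., 2023). Here it arises with one agent and an ordinary discounted objective.

3. For every ill-posed return, we give an MDP on which tabular learning almost surely fails to converge, from every initial table.
   **Context:** Known tabular counterexamples for Monte Carlo control exploit update frequencies (Chen, 2026; Oliviers & Vinnicombe, 2026). In ours, the expected update has no fixed point.

4. We give a one-term correction that makes the $n$-step operator converge to the fixed point of Gated Q(1).
   **Context:** The proof adapts arguments of Scherrer (2013) and Munos et al. (2016).

## Abstract

Gated Q-learning attenuates credit by a factor $\chi$ after each non-greedy action. We study the fixed points of its expected update when the gate follows the current value estimates. For $\epsilon$-greedy behavior with $0<\chi\epsilon<1$, and any discount factor in $(0,1)$, a gated compound return has a fixed point in every finite MDP if and only if it is a λ-return. Every other such return can simulate arbitrary threshold networks. For the $n$-step return with any $n\ge2$, deciding whether a fixed point exists is therefore NP-complete, and approximating one with randomized ties is PPAD-complete. Sample-based learning can oscillate forever with probability one. These results need only two actions and a lookup table, and for $0<\chi<1$ they hold under uniformly random behavior. One explicit quantity determines the accuracy at which hardness begins. A correction to the final bootstrap restores a unique fixed point.

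## 1 Introduction

Multistep Q-learning must decide how much credit to pass through exploratory actions. Watkins' Q(λ) passes none (Watkins, 1989), while Peng's Q(λ) treats them like greedy actions (Peng & Williams, 1996). Daley (2026) connects the two with a gate $\chi\in[0,1]$ and proves that the resulting operator is a contraction when the gate is frozen. He also proposes an $n$-step gated return for agents such as Rainbow (Hessel et al., 2018).

What does this $n$-step return learn? Under uniformly random behavior, it has a unique fixed point at all four edges of its parameter range: $\chi=0$, $\chi=1$, $n=1$ and $n=\infty$. One would expect the interior to interpolate between them. We show instead that **every interior parameter choice has an MDP with no fixed point**.

Missing and multiple fixed points are familiar under function approximation (de Farias & Van Roy, 2000; Gopalan & Thoppe, 2022; Mehta & Meyn, 2026). Tabular Monte Carlo control can also fail (Bertsekas & Tsitsiklis, 1996, Example 5.12; Chen, 2026; Oliviers & Vinnicombe, 2026), although the optimal values remain a fixed point there. The failure we study belongs to the return itself, so exact expectations and synchronous updates do not remove it.

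The cause is a disagreement between consecutive states. A state ranks its actions using $n$ TD errors, but its predecessor sees only the first $n-1$ of them. Two actions can thus be tied for the state and unequal for its predecessor. The gate weights the greedy action more heavily, so the predecessor's target jumps when the ranking changes. This resembles time inconsistency under non-exponential discounting (Strotz, 1955; Bayraktar et al., 2023), except that here the objective is consistent and only the estimator is not.

We show that these jumps can be wired into any threshold network. This yields our classification, the hardness results, and the failure of sample-based learning. The results also cover the ordinary uncorrected $n$-step return under $\epsilon$-greedy behavior with $0<\epsilon<1$. Kozuno et al. (2021, Table 1) list the convergence of that return as unresolved.

## 2 Background

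Consider a finite MDP with nonterminal states $\mathcal S$, actions $\mathcal A$, rewards $|r(s,a)|\le1$, and discount $\gamma\in(0,1)$. Termination has value zero, so $(Pf)(s,a)=\sum_{s'\in\mathcal S}p(s'|s,a)f(s')$ may be substochastic. We write $\|\cdot\|$ for the maximum norm.

A table $Q$ defines state values $V(s)=\max_aQ(s,a)$ and gaps $g(s,a)=V(s)-Q(s,a)$. Ties are broken by a fixed ordering of the actions. The Bellman operator is $TQ=r+\gamma PV$, and the TD error is $\delta_t=R_{t+1}+\gamma V(S_{t+1})-V(S_t)$. Errors and gaps after termination are zero.

The behavior policy is $\epsilon$-greedy with respect to $Q$. The choice $\epsilon=1$ gives the fixed uniform policy of Daley's experiment.

Let $k_{t:t+i}$ count the non-greedy actions among $A_{t+1},\dots,A_{t+i}$. The $n$-step gated return of Daley (2026, Sec. 4.2) can be written as

$$G^{(n)}_t=V(S_t)+\sum_{i=0}^{n-1}\gamma^i\chi^{k_{t:t+i}}\delta_{t+i},$$

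with $0^0=1$. Gated Q(λ) uses the infinite sum with an extra factor $\lambda^i$.

We also need the operator

$$T_\rho Q=r+\gamma P\Big((1-\rho)V+\frac{\rho}{|\mathcal A|}\sum_aQ(\cdot,a)\Big),\qquad\rho\in[0,1].$$

It is a $\gamma$-contraction. Its fixed point $q_\rho$ is that of Peng's Q($\rho$) under uniform behavior (Harutyunyan et al., 2016). It is also the optimal value when each later action is replaced by a random one with probability $\rho$ (Kozuno et al., 2021), so linear programming computes it.

## 3 Gated Compound Returns

Let $1=h_0\ge h_1\ge\dots\ge0$. These TD-error weights describe the convex combinations of $n$-step returns (Daley et al., 2024). We define the *gated compound return*

$$G^h_t=V(S_t)+\sum_{i\ge0}h_i\gamma^i\chi^{k_{t:t+i}}\delta_{t+i}.$$

Throughout, put

$$H(z)=\sum_{i\ge0}h_iz^i,\qquad\lambda=h_1,\qquad\rho=\lambda\chi\epsilon .$$

We call $h$ *geometric* if $h_i=\lambda^i$ for all $i$.

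Multiplying an action's probability by its gate gives a weight $u$ for the greedy action and $v$ for each other action:

$$u=1-\epsilon+\frac{\epsilon}{|\mathcal A|},\qquad v=\frac{\chi\epsilon}{|\mathcal A|}.$$

Their total is $c=u+(|\mathcal A|-1)v\le1$. We write $\tau=\gamma c$.

Suppose that the action treated as greedy is drawn from a policy $\pi$ at each visit. Define

$$(M_\pi f)(s,a)=\gamma\sum_{s',a'}p(s'|s,a)\big(v+(u-v)\pi(a'|s')\big)f(s',a'),$$

so that $\|M_\pi\|\le\tau$. By the Markov property, the expected return is

$$\mathcal R_\pi Q=V+H(M_\pi)(TQ-V),\tag{1}$$

where $V$ is copied across actions. The agent's actual update is $\mathcal RQ=\mathcal R_{\pi_Q}Q$, with $\pi_Q$ the greedy policy of $Q$.

**Definition 1.** A pair $(Q,\pi)$ is an *$\eta$-solution* if $\|\mathcal R_\pi Q-Q\|\le\eta$ and $\pi$ uses only actions whose gap is at most $\eta$.

Every fixed point of $\mathcal R$ gives a $0$-solution with deterministic $\pi$. Allowing stochastic $\pi$ models randomized ties.

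## 4 A Two-State Example

Take $n=2$, two actions, and $u>v>0$. In state $y$, both actions terminate, with rewards $0$ and $-1$. In state $x$, the action *go* earns $\gamma v$ and leads to $y$. The action *stay* earns $r_0$ and returns to $x$.

At a fixed point, $Q(y,\cdot)=(0,-1)$, so $Q(x,\text{go})=\gamma v-\gamma v=0$. If *go* is greedy, then (1) requires

$$0\ge Q(x,\text{stay})=(1+\gamma v)r_0+\gamma^2uv.$$

If *stay* is greedy, it requires

$$0\le\big((1-\gamma)(1+\gamma u)+\gamma v\big)\,Q(x,\text{stay})=(1+\gamma u)r_0+\gamma^2v^2.$$

Both cases are impossible on the nonempty interval

$$-\frac{\gamma^2uv}{1+\gamma v}<r_0<-\frac{\gamma^2v^2}{1+\gamma u}.$$

With the values $\gamma=0.99$, $\chi=0.45$ and $\epsilon=1$ from Daley's experiment, this interval contains $r_0=-0.06$.

The greedy action must then change infinitely often under $Q\gets\mathcal RQ$. Otherwise, the contraction property in Proposition 1 below would produce a limit in one of the excluded cases. The greedy policy keeps switching between the optimal one, worth about $0.22$, and one worth $-6$.

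## 5 Analysis

### 5.1 The Operator and Its Defect

The reciprocal $1/H(z)$ is affine exactly when $h$ is geometric. We measure its remaining terms by

$$\frac1{H(z)}=1-\lambda z-E(z),\qquad E(z)=\sum_{i\ge2}e_iz^i,\qquad D=\sum_{i\ge2}|e_i|\tau^i,$$

and call $D$ the *defect*. For the $n$-step return with $n\ge2$, we have $1/H(z)=(1-z)/(1-z^n)$, and so

$$D=\frac{(1+\tau)\tau^n}{1-\tau^n}.$$

**Proposition 1.** *Every $\mathcal R_\pi$ is a $\gamma$-contraction, and every $H(M_\pi)$ is invertible. If $\pi$ uses only maximizing actions of $Q$, then*

$$\mathcal R_\pi Q-Q=H(M_\pi)\big(T_\rho Q-Q-E(M_\pi)g\big).\tag{2}$$

*Proof.* See Appendix A.1. ∎

Fixed points thus solve $Q=T_\rho Q-E(M_{\pi_Q})g$. The last term penalizes or rewards gaps at least two steps ahead, with weights that depend on the greedy choices in between.

### 5.2 Existence and Uniqueness

A *network* on $K$ units is a map $\psi(\sigma)=W\sigma+\theta$ on $[-1,1]^K$ with $\sum_l|W_{jl}|+|\theta_j|\le1$ for each $j$. For two actions, labeled $\pm1$, define

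$$\eta_-=10^{-8}(1-\gamma)^3v(u-v)^2D,\qquad\eta_+=\frac{2D}{(1-\gamma)^2}.$$

If $0<\chi\epsilon<1$, then $u>v>0$.

**Proposition 2.** *Suppose that $h$ is not geometric and $0<\chi\epsilon<1$. For every network there is a two-action MDP with states $x_1,\dots,x_K$, and a number of further states independent of the network, such that the following hold. Write $\sigma_j=\pi(+1|x_j)-\pi(-1|x_j)$.*

*(a) In every $\eta_-$-solution, $\sigma_j=\operatorname{sgn}\psi_j(\sigma)$ whenever $|\psi_j(\sigma)|\ge1/7$.*

*(b) If $\sigma\in\{\pm1\}^K$ satisfies $\sigma_j\psi_j(\sigma)\ge1/7$ for all $j$, then exactly one fixed point of $\mathcal R$ has greedy actions $\sigma$. This fixed point is locally attracting.*

*Proof.* See Appendix A.2. Each $x_l$ has one action leading to a chain of states with nonzero gaps. A rare transition from $x_j$ to $x_l$ then lets $x_j$ detect which action is greedy at $x_l$. ∎

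**Theorem 1.** *Fix $\gamma\in(0,1)$, $\chi,\epsilon\in[0,1]$, and $h$. The following are equivalent:*

1. *$\mathcal R$ has at least one fixed point in every MDP.*
2. *$\mathcal R$ has at most one fixed point in every MDP.*
3. *$h$ is geometric, or $\chi\epsilon\in\{0,1\}$.*

*If $h$ is geometric or $\chi\epsilon=0$, the fixed point is $q_\rho$. If condition 3 fails, there are two-action MDPs with $K+O(1)$ states and $2^K$ locally attracting fixed points.*

*Proof.* See Appendix A.3. ∎

The table shows what this means for common returns, with $n\ge2$.

| Return | Gate | Always has a fixed point? |
|---|---|---|
| Gated Q(λ) | any | yes |
| $n$-step with trace cuts | $\chi=0$ | yes |
| Uncorrected $n$-step | $\chi=1$ | iff $\epsilon\in\{0,1\}$ |
| Gated $n$-step | $0<\chi<1$ | iff $\epsilon=0$ |
| Gated Q(λ) truncated to $n$ steps, $\lambda>0$ | $0<\chi<1$ | iff $\epsilon=0$ |

### 5.3 Computational Threshold

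A return with a small defect should have good approximate fixed points. The next theorem shows that $q_\rho$ is one, and that improving its guarantee by more than a constant factor is intractable.

**Theorem 2.** *Fix rational $\gamma,\chi,\epsilon$ with $0<\chi\epsilon<1$, and non-geometric rational weights $h$. The input is a two-action MDP with rational data.*

*(a) The table $q_\rho$ is computable in polynomial time and satisfies $\|\mathcal Rq_\rho-q_\rho\|\le\eta_+$.*

*(b) It is NP-hard to distinguish MDPs in which $\mathcal R$ has a fixed point from those in which $\|\mathcal RQ-Q\|>\eta_-$ for all $Q$.*

*(c) For each fixed rational $\eta\in(0,\eta_-]$, finding an $\eta$-solution is PPAD-hard.*

*(d) Given also $Q_0$, deciding whether $Q_{m+1}=\mathcal RQ_m$ converges is PSPACE-hard.*

*If $h$ has finite support, then existence of a fixed point is NP-complete and the problem in (c) is PPAD-complete.*

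*Proof.* See Appendix A.4. ∎

The ratio $\eta_+/\eta_-$ does not depend on $h$. For the gated $n$-step return under uniform behavior, the threshold accuracy is therefore

$$\Theta\Big(\big(\gamma(1+\chi)/2\big)^n\Big),$$

with constants depending only on $\gamma$ and $\chi$.

### 5.4 Learning from Samples

The absence of a fixed point does not itself rule out convergence with decreasing step sizes, since the values could settle at a tie. We show that this can fail too.

Start episode $m$ in a uniformly random state, hold $Q_m$ fixed during the episode, and then update

$$Q_{m+1}(s,a)=Q_m(s,a)+\alpha_m\sum_{t:\,(S_t,A_t)=(s,a)}\big(G^h_t-Q_m(s,a)\big).\tag{3}$$

**Theorem 3.** *Suppose that $h$ is not geometric and $0<\chi\epsilon<1$. There is an episodic two-action MDP such that, for every $Q_0$ and all deterministic $\alpha_m\ge0$ with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$, the following holds almost surely. The sequence $Q_m$ is bounded, does not converge, and changes its greedy policy infinitely often.*

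*Proof.* See Appendix A.5. The network is an excitatory–inhibitory pair in the spirit of Wilson & Cowan (1972). A convex potential prevents both action gaps from settling at zero. ∎

### 5.5 A Corrected $n$-step Return

Equation (2) suggests canceling the defect term. For the $n$-step return, this requires only one more stored action:

$$\widetilde G^{(n)}_t=G^{(n)}_t-\gamma^n\chi^{k_{t:t+n}}g(S_{t+n},A_{t+n}).$$

Equivalently, replace the final bootstrap $V(S_{t+n})$ by $(1-\chi)V(S_{t+n})+\chi Q(S_{t+n},A_{t+n})$. Let $\widetilde{\mathcal R}$ be the expected update, with the gate following $Q$.

**Theorem 4.** *For all $n\ge2$, all $\chi,\epsilon\in[0,1]$, and every MDP, the unique fixed point of $\widetilde{\mathcal R}$ is $q_{\chi\epsilon}$. From every $Q_0$, the iterates $Q_{m+1}=\widetilde{\mathcal R}Q_m$ satisfy $\|Q_m-q_{\chi\epsilon}\|=O(\gamma^m)$.*

*Proof.* See Appendix A.6. ∎

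After the correction, $\chi$ sets the bias and $n$ has no effect on it. At $\chi=1$ the return is that of $n$-step Sarsa. In general it evaluates a mixture of the greedy and behavior policies, as α-Retrace does (Rowland et al., 2020), but it needs no action probabilities.

## 6 Conclusion

With exploration and an intermediate gate, λ-returns are the only compound returns that always define a fixed point. Every other choice, including each finite truncation beyond one step, turns the fixed-point equation into a hard equilibrium problem. This is consistent with the theorems of Daley (2026), which concern λ-returns and a frozen gate.

Our results are worst-case, and we have not measured the effect on benchmarks. The constant in $\eta_-$ is small, and Theorem 2 is tight in its dependence on $h$, with no such claim for $\gamma$, $\chi$ or $\epsilon$. Theorem 3 concerns forward-view updates between episodes. Theorem 4 concerns the expected update, and we do not claim convergence of its asynchronous sampled version.

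## References

- Bayraktar, E., Huang, Y.-J., Wang, Z., & Zhou, Z. (2023). Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.
- Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978.
- Daley, B. (2026). Gated Q-learning: Add off-policy bias to taste. arXiv:2607.28916.
- Daley, B., Machado, M. C., & White, M. (2024). Demystifying the recency heuristic in temporal-difference learning. arXiv:2406.12284.
- Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- de Farias, D. P., & Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.*, 105.
- Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.
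- Etessami, K., & Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39.
- Gopalan, A., & Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.
- Harutyunyan, A., Bellemare, M. G., Stepleton, T., & Munos, R. (2016). Q(λ) with off-policy corrections. *ALT*.
- Hessel, M., et al. (2018). Rainbow: Combining improvements in deep reinforcement learning. *AAAI*.
- Kozuno, T., et al. (2021). Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*.
- Mehta, P., & Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Munos, R., Stepleton, T., Harutyunyan, A., & Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Oliviers, O., & Vinnicombe, G. (2026). Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247.
- Peng, J., & Williams, R. J. (1996). Incremental multi-step Q-learning. *Machine Learning*, 22.
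- Rowland, M., Dabney, W., & Munos, R. (2020). Adaptive trade-offs in off-policy learning. *AISTATS*.
- Scherrer, B. (2013). Performance bounds for λ policy iteration and application to the game of Tetris. *JMLR*, 14.
- Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.*, 23.
- Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16.
- Watkins, C. J. C. H. (1989). *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.
- Wilson, H. R., & Cowan, J. D. (1972). Excitatory and inhibitory interactions in localized populations of model neurons. *Biophys. J.*, 12.

# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 1

Write $M=M_\pi$.

**Contraction.** Let $G_n=V+\sum_{i<n}M^i(TQ-V)$. Then

$$G_1=TQ,\qquad G_{n+1}=r+MG_n+\gamma(1-c)PV.\tag{4}$$

Moreover, $\mathcal R_\pi Q$ is the convex combination $\sum_{n\ge1}(h_{n-1}-h_n)G_n+h_\infty G_\infty$, where the subscript $\infty$ denotes a limit.

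Given another table $Q'$, let $\Delta(s)$ be the maximum of $|Q-Q'|$ over all states reachable from $s$, including $s$. Induction in (4) gives $|G_n-G'_n|\le\gamma P\Delta$. Indeed, this bound implies $|G_n-G'_n|(s,a)\le\Delta(s)$, and the weights at each next state total $c+(1-c)=1$. Hence

$$|\mathcal R_\pi Q-\mathcal R_\pi Q'|\le\gamma P\Delta,\tag{5}$$

which proves contraction.

**Invertibility.** Give power series the submultiplicative norm $\|\sum_if_iz^i\|_\tau=\sum_i|f_i|\tau^i$. We have

$$(1-z)H(z)=1-\sum_{i\ge1}(h_{i-1}-h_i)z^i,$$

and the last sum has norm at most $\tau$. A Neumann series gives

$$1+\lambda\tau+D=\|1/H\|_\tau\le\frac{1+\tau}{1-\tau}\le\frac2{1-\gamma}.\tag{6}$$

Since $\|M\|\le\tau$, it follows that $H(M)^{-1}=I-\lambda M-E(M)$.

**The identity.** Substituting $V=Q+g$ in (1) yields

$$\mathcal R_\pi Q-Q=g+H(M)(TQ-Q-g)=H(M)\big(TQ-Q-\lambda Mg-E(M)g\big).$$

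If $\pi$ uses only actions with zero gap, then $Mg=\gamma vP\sum_ag(\cdot,a)$. Therefore $TQ-\lambda Mg=T_\rho Q$, which proves (2). ∎

### A.2 Proof of Proposition 2

**Constants.** Put $\zeta=(1-\gamma)/12$ and $\kappa=(u-v)/10^4$. Choose $\ell$ and $\varsigma\in\{\pm1\}$ such that

$$\sum_{j=1}^\ell|e_{j+1}|\tau^{j+1}\ge\frac D2,\qquad\varsigma\sum_{j=1}^\ell e_{j+1}\tau^{j+1}\ge0.$$

For $j\le\ell$, let $g_j=\zeta(2+\varsigma\operatorname{sgn}e_{j+1})\in[\zeta,3\zeta]$. Define

$$B=\varsigma\sum_{j=1}^\ell e_{j+1}\tau^{j+1}g_j,\qquad L=\frac{\kappa(u-v)vB}{4c^2}.$$

Then $\zeta D/2\le B\le3\zeta D\le1/2$, using (6). With two actions, $1/2\le c\le1$. Consequently,

$$\frac{\kappa(u-v)v\zeta D}{8c}\le L\le\kappa,\qquad\eta_-\le\frac{(1-\gamma)^2L}{100}.\tag{7}$$

**Transitions.** The states are the *switches* $x_1,\dots,x_K$ and a *tail* $y_1,\dots,y_\ell$. Both actions lead from $y_j$ to $y_{j+1}$, and both terminate at $y_\ell$.

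Choose any signs $\omega_1,\dots,\omega_K\in\{\pm1\}$. Their choice matters only in Appendix A.5. Writing $[z]_+=\max(z,0)$, set

$$p(x_l|x_j,a)=\kappa[a\omega_lW_{jl}]_+,\qquad p(y_1|x_j,a)=\tfrac12\mathbf 1\{a=-\varsigma\omega_j\}.$$

The remaining probability terminates the episode.

**Rewards.** Define a reference table by $\bar q(y_j,-1)=-g_j$ and $\bar q=0$ elsewhere. Its state values are zero, and its gaps are $g=-\bar q$.

Suppose that $\pi$ selects $+1$ throughout the tail. Split $M_\pi=X_\sigma+Y$, where $X_\sigma$ contains the transitions into switches and $Y$ those into the tail. Then

$$YX_\sigma=0,\quad X_\sigma g=0,\quad\|X_\sigma\|\le\kappa\tau,\quad\|Y\|\le\tau,\quad\|Yg\|\le\frac{3\zeta\tau v}{c}.\tag{8}$$

Let $f=\sum_{i\ge2}e_iY^{i-1}g$. Let $\hat\theta$ equal $\theta_j$ at $(x_j,+1)$ and zero elsewhere. The rewards are

$$r=\bar q+\lambda Yg+E(Y)g+X_0f+L\hat\theta,\tag{9}$$

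where $X_0$ is $X_\sigma$ at $\sigma=0$. By (6)–(8),

$$\|r\|\le3\zeta(1+\lambda\tau+D+\kappa D)+L\le\frac{1+\kappa}2+\kappa<1.$$

All sums in (9) are finite because $Y^{\ell+1}=0$. For fixed rational parameters, a rational network therefore gives a rational MDP in polynomial time.

**Effect of one update.** Define

$$\phi_\sigma(x_j,a)=\sum_l[a\omega_lW_{jl}]_+\,\omega_l\sigma_l+\hat\theta(x_j,a),$$

and let $\phi_\sigma=0$ on the tail. Then

$$\|\phi_\sigma\|\le1,\qquad\phi_\sigma(x_j,+1)-\phi_\sigma(x_j,-1)=\psi_j(\sigma).$$

Let $\|\cdot\|_x$ and $\|\cdot\|_y$ denote maximum norms over the switches and the tail.

**Lemma 1.** *If $\pi$ selects $+1$ on the tail, then $\mathcal R_\pi\bar q=\bar q$ on the tail. Moreover, every $Q$ satisfies*

$$\|\mathcal R_\pi Q-L\phi_\sigma\|_x\le0.01L+\kappa\|Q\|_x+\|Q-\bar q\|_y.\tag{10}$$

*If $(x_j,-1)$ has no transition to a switch, then $|\mathcal R_\pi Q(x_j,-1)|\le\|Q-\bar q\|_y$.*

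*Proof.* By (8), $M_\pi^ig=\sum_{k=0}^{i-1}X_\sigma^kY^{i-k}g$ for $i\ge1$. Hence

$$E(M_\pi)g=E(Y)g+X_\sigma f+w,\qquad w=\sum_{i\ge3}e_i\sum_{k=2}^{i-1}X_\sigma^kY^{i-k}g.$$

Equations (7) and (8) bound the remainder:

$$\|w\|\le\frac{3\zeta vD}{c}\cdot\frac{\kappa^2}{1-\kappa}\le\frac{32\kappa}{u-v}L=0.0032L.$$

For $1\le j\le\ell$, following the tail gives

$$(Y^jg)(x_l,a)=\tfrac12\gamma^jc^{j-1}vg_j\,\mathbf 1\{a=-\varsigma\omega_l\}.$$

Thus $f(x_l,a)$ equals $\varsigma vB/(2\gamma c^2)$ for $a=-\varsigma\omega_l$, and zero for the other action. The weight of action $a$ at $x_l$ is $c/2+(u-v)a\sigma_l/2$. Substitution gives

$$(X_0-X_\sigma)f+L\hat\theta=L\phi_\sigma.$$

The policy $\pi$ uses only maximizing actions of $\bar q$, and $T_\rho\bar q=r-\lambda Yg$. So (2) and (9) give

$$\mathcal R_\pi\bar q-\bar q=H(M_\pi)(L\phi_\sigma-w)=H(X_\sigma)(L\phi_\sigma-w).\tag{11}$$

The second equality holds because $L\phi_\sigma-w$ is supported on the switches. The right side of (11) vanishes on the tail. It differs from $L\phi_\sigma$ by at most

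$$\|w\|+\frac{\kappa}{1-\kappa}\big(L+\|w\|\big)<0.01L.$$

A switch moves to a switch with probability at most $\kappa$, and to the tail with probability at most $1/2$. By (5),

$$\|\mathcal R_\pi Q-\mathcal R_\pi\bar q\|_x\le\kappa\|Q\|_x+\|Q-\bar q\|_y,$$

which proves (10).

For the last claim, the row of $X_\sigma$ at $(x_j,-1)$ is zero, and so is $\phi_\sigma(x_j,-1)$. Thus (11) vanishes there. Only the tail is reachable from that pair, so (5) completes the proof. ∎

**Part (a).** Let $(Q,\pi)$ be an $\eta_-$-solution. We show by backward induction that, at each $y_j$, we have $|Q-\bar q|\le\eta_-/(1-\gamma)$ and $\pi$ selects $+1$.

The update at $y_j$ depends on $\pi$ only at later tail states. The induction hypothesis and Lemma 1 therefore give $\mathcal R_\pi\bar q=\bar q$ at $y_j$. By (5), the error at $y_j$ is at most

$$\eta_-+\frac{\gamma\eta_-}{1-\gamma}=\frac{\eta_-}{1-\gamma}.$$

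By (7), $3\eta_-/(1-\gamma)<\zeta\le g_j$. Action $-1$ thus has gap greater than $\eta_-$, and $\pi$ selects $+1$. This completes the induction.

Now (7) and (10) give

$$\|Q-L\phi_\sigma\|_x\le0.03L+\kappa\|Q\|_x.$$

It follows that $\|Q\|_x\le2L$, and then that

$$\big|Q(x_j,+1)-Q(x_j,-1)-L\psi_j(\sigma)\big|\le0.08L.\tag{12}$$

If $|\psi_j(\sigma)|\ge1/7$, the action $-\operatorname{sgn}\psi_j(\sigma)$ has gap greater than $0.06L>\eta_-$. So $\pi$ does not use it.

**Part (b).** Let $\pi$ select $\sigma$ on the switches and $+1$ on the tail. Let $Q$ be the unique fixed point of $\mathcal R_\pi$. By (5) and Lemma 1, $Q=\bar q$ on the tail. Equation (10) again gives (12), so $\pi$ is strictly greedy for $Q$.

Hence $\mathcal R=\mathcal R_\pi$ near $Q$, and $Q$ is a locally attracting fixed point. Any fixed point with greedy actions $\sigma$ selects $+1$ on the tail, by the induction above. It therefore equals $Q$. ∎

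### A.3 Proof of Theorem 1

If $h$ is geometric, then $E=0$. If $\chi\epsilon=0$, then $v=0$ and $M_{\pi_Q}g=0$. In either case, Proposition 1 shows that $\mathcal RQ=Q$ exactly when $T_\rho Q=Q$.

If $\chi\epsilon=1$, then $u=v$. The operator $\mathcal R_\pi$ is then independent of $\pi$, so $\mathcal R$ is a contraction.

Otherwise, Proposition 2 applies. The one-unit network $\psi(\sigma)=-\sigma$ gives an MDP with no fixed point, by part (a). The $K$-unit network $\psi(\sigma)=\sigma$ gives $2^K$ locally attracting fixed points, by part (b). ∎

### A.4 Proof of Theorem 2

**(a)** The table $q_\rho$ is obtained by linear programming. Apply (2) at $q_\rho$, using $\|H(M_\pi)\|\le1/(1-\gamma)$, $\|E(M_\pi)\|\le D$, and $\|g\|\le2/(1-\gamma)$.

**(b)** Given a 3-SAT formula, create one unit for each variable, with $\psi_j=\sigma_j$. For each clause $C$, with literals $\xi_1,\xi_2,\xi_3$ of the form $\pm\sigma_j$, create a unit with

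$$\psi_C=\tfrac17\big(-\sigma_C+3+\xi_1+\xi_2+\xi_3\big).$$

On sign vectors, every coordinate of $\psi$ has magnitude at least $1/7$. A satisfied clause has $\psi_C>0$, while an unsatisfied one has $\psi_C=-\sigma_C/7$.

The sign vectors with $\sigma=\operatorname{sgn}\psi(\sigma)$ therefore correspond exactly to satisfying assignments. By Proposition 2, a satisfiable formula gives a fixed point. An unsatisfiable one gives no $\eta_-$-solution with deterministic $\pi$.

**(c)** We encode gates as states, as is done for stochastic games (Daskalakis et al., 2023). In the Pure-Circuit problem, each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. If its input lies in $\{0,1\}$, both outputs equal it.

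This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Use one unit per node. Read $\sigma_j=1$ as $1$, $\sigma_j=-1$ as $0$, and every other value as $\bot$. For a NOR gate with inputs $i,l$, give its output the coordinate $-(\sigma_i+\sigma_l+1)/3$ of $\psi$. For a PURIFY gate with input $i$, give its outputs $(2\sigma_i+1)/3$ and $(2\sigma_i-1)/3$.

Whenever a rule prescribes an output, that coordinate has the prescribed sign and magnitude at least $1/3$. For every $\sigma_i$, at least one PURIFY coordinate has magnitude at least $1/3$. By Proposition 2(a), every $\eta$-solution solves the circuit.

**(d)** Suppose that all coordinates of $\psi$ have magnitude at least $1/7$ on sign vectors. Given a sign vector $\sigma^0$, set $Q_0=\bar q$ on the tail, $Q_0(x_j,+1)=L\sigma^0_j$, and $Q_0(x_j,-1)=0$.

By Lemma 1 and induction, the tail stays fixed, $\|Q_m\|_x\le2L$, and the two values at each switch differ by at least $L/10$. The greedy actions obey

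$$\sigma^{m+1}=\operatorname{sgn}\psi(\sigma^m).$$

If $\sigma^m$ is eventually constant, $Q_m$ converges by contraction. Otherwise, the separation of $L/10$ prevents convergence.

Now take a halting polynomial-space machine and an input. Modify the machine to stay fixed after accepting and to flip a bit forever after rejecting. Its one-step map $\Psi$ has a polynomial-size layered circuit of some depth $d$, made of NOR gates and copies. Both are network units of the required kind.

Identify the output layer with the input layer, and initialize each layer with its value on the starting configuration. At time $m$, the input layer holds $\Psi^{\lceil m/d\rceil}$ of that configuration. The network becomes constant exactly when the machine accepts.

**Membership for finite support.** For NP, guess a deterministic $\pi$ and replace $V(s)$ by $Q(s,\pi(s))$ in (1). The resulting affine map is a contraction by the argument in Appendix A.1. Solve for its fixed point and check that $\pi_Q=\pi$.

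For PPAD, represent $\pi$ by $\sigma\in[-1,1]^{\mathcal S}$ and consider

$$(Q,\sigma)\longmapsto\Big(\mathcal R_\pi Q,\ \operatorname{clip}_{[-1,1]}\big(\sigma+Q(\cdot,+1)-Q(\cdot,-1)\big)\Big).$$

By (4), this map preserves the box $\|Q\|\le1/(1-\gamma)$, $\|\sigma\|\le1$. It is computable in polynomial time and has a constant Lipschitz bound. Finding a point that such a map moves by at most a given $\xi>0$ is in PPAD (Etessami & Yannakakis, 2010).

Take such a point, and let $\sigma'$ be the second component of its image. If an action has gap greater than $\xi$, then clipping must have occurred, so $\sigma'$ gives that action probability zero. Thus $(Q,\sigma')$ is an $O(\xi)$-solution. A small enough constant $\xi$ completes the proof. ∎

### A.5 Proof of Theorem 3

Use the MDP of Appendix A.2 with

$$W=\frac13\begin{pmatrix}1&-2\\2&0\end{pmatrix},\qquad\theta=0,\qquad\omega=(1,-1).$$

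Since $\omega_lW_{jl}\ge0$, action $-1$ never leads to a switch, and $\phi_\sigma(x_j,+1)=(W\sigma)_j$. Also, $\sigma^\top W\sigma=1/3$ for every sign vector.

**Stochastic approximation form.** Let $b_m$ be the behavior policy in episode $m$, let $d_m(s)$ be the conditional expected number of visits to $s$, and put $\nu=1/|\mathcal S|$. Each $d_m(s)$ lies between $\nu$ and a constant. The expected total number of visits to switches is at most $2\nu/(1-\kappa)$, so

$$\nu\le d_m(x_j)\le(1+4\kappa)\nu.\tag{13}$$

By the Markov property, (3) has the coordinatewise form

$$Q_{m+1}=Q_m+\alpha_md_mb_m(\mathcal RQ_m-Q_m)+\alpha_m\xi_m,$$

where $\xi_m$ is a martingale difference. Episode lengths have uniformly geometric tails, so its conditional variance is $O(1+\|Q_m\|^2)$. Note that $b_m\ge\epsilon/2>0$.

Tsitsiklis (1994, Theorem 1) shows that a recursion of this form, with this variance bound and Robbins–Monro step sizes in each coordinate, is almost surely bounded if its mean map satisfies $\|\mathcal RQ\|\le\gamma\|Q\|+C$ with $\gamma<1$. Continuity is not required. Proposition 1 gives this bound with $C=1/(1-\gamma)$.

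Hence $Q_m$ is almost surely bounded. By martingale convergence, $\sum_m\alpha_m\xi_m$ converges almost surely, and the same holds with any given bounded predictable multipliers. We work on the corresponding event of probability one.

We use one elementary fact. Suppose that $z_{m+1}=z_m+a_m(f_m-z_m)+n_m$, where $0\le a_m\to0$, $\sum a_m=\infty$, and $\sum n_m$ converges. Then

$$\liminf f_m\le\liminf z_m\le\limsup z_m\le\limsup f_m.\tag{14}$$

Indeed, $z_m+\sum_{i\ge m}n_i$ follows a noiseless averaging recursion with targets $f_m+o(1)$.

**Reduction to two gaps.** Backward induction with (5), Lemma 1 and (14) shows that $Q_m\to\bar q$ on the tail. In particular, $+1$ is eventually greedy there.

Lemma 1 and (14) then show that $\mathcal RQ_m(x_j,-1)$ and $Q_m(x_j,-1)$ both tend to zero. They also give

$$\limsup\|Q_m\|_x\le\frac{1.01L}{1-\kappa}<1.02L.$$

Let $\sigma^m$ be the greedy actions at the switches, and put

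$$z^m_j=\frac{Q_m(x_j,+1)-Q_m(x_j,-1)}{L}.$$

The probability of action $+1$ at $x_j$ is $\beta(\sigma^m_j)$, where $\beta(+1)=1-\epsilon/2$ and $\beta(-1)=\epsilon/2$. By (10) and (13),

$$z^{m+1}_j=z^m_j+\alpha_m\nu\beta(\sigma^m_j)\big((W\sigma^m)_j-z^m_j+\iota^m_j\big)+\alpha_m\tilde\xi^m_j,\tag{15}$$

where $\tilde\xi^m_j$ is a fixed linear combination of coordinates of $\xi_m$, and eventually $|\iota^m_j|\le0.02$. To see the last bound, note that (10) eventually contributes at most $0.011$, (13) contributes at most $0.001$, and action $-1$ contributes $o(1)$.

**The gaps do not both vanish.** Define the convex function

$$\Phi(z)=\sum_{j=1}^2\max_{a=\pm1}\frac{az_j}{\beta(a)}.$$

At $z^m$, the maxima are attained by $a=\sigma^m_j$. Using the same signs to bound $\Phi(z^{m+1})$ from below, (15) eventually gives

$$\Phi(z^{m+1})\ge\Phi(z^m)+\alpha_m\nu\Big(\tfrac13-0.04-|z^m_1|-|z^m_2|\Big)+\alpha_m\sum_j\frac{\sigma^m_j\tilde\xi^m_j}{\beta(\sigma^m_j)}.$$

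The noise terms have a convergent sum, $\Phi(z^m)$ is bounded, and $\sum\alpha_m=\infty$. Therefore

$$\limsup_m\big(|z^m_1|+|z^m_2|\big)>\tfrac14.\tag{16}$$

**Both signs keep changing.** Suppose that $\sigma^m_1$ is eventually equal to $a$. Then $(W\sigma^m)_2=2a/3$, so (14) and (15) make $\sigma^m_2$ eventually equal to $a$. This gives $(W\sigma^m)_1=-a/3$, which makes $\sigma^m_1$ eventually equal to $-a$, a contradiction.

Suppose instead that $\sigma^m_2$ is eventually constant. Then $(W\sigma^m)_1$ has a constant sign and magnitude at least $1/3$. This makes $\sigma^m_1$ eventually constant, which was just excluded.

Both signs therefore change infinitely often. Convergence of $Q_m$ would force $z^m\to0$, contradicting (16). ∎

### A.6 Proof of Theorem 4

Here $\lambda=1$ and $\rho=\chi\epsilon$. Write $M=M_{\pi_{Q_m}}$, $H=\sum_{i<n}M^i$, and $w_m=T_\rho Q_m-Q_m$. The correction has expectation $-M^ng$. Since $H-I+M^n=HM$, equation (1) gives

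$$Q_{m+1}=Q_m+H(TQ_m-Q_m-Mg)=Q_m+Hw_m.$$

In particular, $q_\rho$ is a fixed point.

Let $U$ be $\gamma$ times the state-action transition matrix of the policy $(1-\rho)\pi_{Q_m}+\rho\cdot\text{uniform}$. Then $T_\rho Q\ge r+UQ$ for all $Q$, with equality at $Q_m$. This policy gives probability $v$ to each non-greedy action and $u+1-c$ to the greedy one. Hence $U-M$ is nonnegative, with row sums at most $\gamma(1-c)$.

Using $(I-M)H=I-M^n$, we obtain

$$w_{m+1}\ge w_m+(U-I)Hw_m=\big((U-M)H+M^n\big)w_m.$$

Since $w_m\le(U-I)(Q_m-q_\rho)$, we also obtain

$$Q_{m+1}-q_\rho\le\big(H(U-M)+M^n\big)(Q_m-q_\rho).$$

Both matrices in parentheses are nonnegative, with row sums at most

$$\beta_n=\gamma(1-c)\sum_{i<n}\tau^i+\tau^n=1-(1-\gamma)\sum_{i<n}\tau^i<\gamma.$$

Therefore $\|[-w_m]_+\|$ and $\|[Q_m-q_\rho]_+\|$ are both $O(\beta_n^m)$.

Finally, $Q_{m+1}=T_\rho Q_m+(H-I)w_m$, where $H-I$ is nonnegative. Monotonicity and contraction of $T_\rho$ give

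$$\|[q_\rho-Q_{m+1}]_+\|\le\gamma\|[q_\rho-Q_m]_+\|+n\|[-w_m]_+\|.$$

Since $\beta_n<\gamma$, this yields $\|Q_m-q_\rho\|=O(\gamma^m)$. Convergence from every initial table also proves uniqueness. ∎
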